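# GREEDY EXPANSIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a greedy expansion $f\sim\sum_j c_jg_j$, each $g_j$ is an element of a dictionary $\mathcal D$ that correlates best with the current residual, and the coefficients $c_j$ are free. Nelson and Temlyakov asked how fast such an expansion can converge for $f\in A_1(\mathcal D)$. We answer this question in every finite dimension $n\ge3$. In the worst case over dictionaries, the best possible error after $m$ steps has exact order $m^{-1/2}$. The constant in front grows exponentially with $n$, even if the coefficients are chosen with full knowledge of $f$ and $\mathcal D$.

We find the exact growth for coefficients obtained by multiplying the inner product by a parameter from $[0,1]$. If the parameter may change from step to step, then for large $m$ the best worst-case error is $2^nm^{-1/2}$, up to absolute constants, and an explicit algorithm attains it. For a fixed parameter $b\in(0,1]$, the base of the exponential is exactly $\frac{4-b}{2-b}$. For the Pure Greedy Algorithm it is $3$.

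## 1. Introduction

Throughout, $H$ is a real Hilbert space, and a dictionary $\mathcal D$ is a set of unit vectors whose span is dense in $H$. We take $\mathcal D$ to be closed and symmetric, and write $A_1(\mathcal D)$ for its closed convex hull. Our main concern is the case $\dim H=n<\infty$, in which the maximum

$$d(x):=\max_{g\in\mathcal D}\langle x,g\rangle=\max_{y\in A_1(\mathcal D)}\langle x,y\rangle$$

is always attained. A *greedy expansion* of $f$ is generated by

$$f_0:=f,\qquad g_m\in\mathcal D,\quad \langle f_{m-1},g_m\rangle=d(f_{m-1}),\qquad f_m:=f_{m-1}-c_mg_m, \tag{1}$$

with real coefficients $c_m$. If a residual vanishes, the process stops and all later residuals are zero. The choice

$$c_m=b_m\,d(f_{m-1}),\qquad 0\le b_m\le1, \tag{2}$$

gives the Pure Greedy Algorithm (PGA) when $b_m\equiv1$, and the algorithm PGA($b$) when $b_m\equiv b\in(0,1]$.

For $f\in A_1(\mathcal D)$, DeVore and Temlyakov (1996) showed that the PGA satisfies $\|f_m\|\le m^{-1/6}$. Konyagin and Temlyakov (1999) raised the exponent to $\frac{11}{62}$, and Sil′nichenko (2004) raised it to $0.182\ldots$. Building on lower estimates of Livshitz and Temlyakov (2003) and Livshitz (2009), Klusowski and Siegel (2023) proved that this last exponent is sharp.

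Other coefficients do better. Temlyakov (2007a) obtained for PGA($b$) the exponent

$$r(b)=\frac{2-b}{2(4-b)},$$

and Temlyakov (2007b) studied coefficients prescribed in advance. For small $b$, Nelson and Temlyakov (2013) reached the exponent $\frac27$. Klusowski and Siegel (2023) note that Sil′nichenko's method gives about $0.305$ as $b\to0$. Best $m$-term approximation, in comparison, has the rate $m^{-1/2}$. Nelson and Temlyakov posed the following problem.

**Problem 1.1.** *How fast can greedy expansions of elements of $A_1(\mathcal D)$ be made to converge by a suitable choice of the coefficients?*

We study this problem in a space of given dimension. For a fixed dictionary in $\mathbb R^n$ the PGA converges geometrically (Mallat and Zhang (1993)). However, the ratio of the progression can be arbitrarily close to $1$, so this gives no estimate valid for all dictionaries. Define

$$\gamma_{\rm all}(m,n):=\sup_{\mathcal D\subset\mathbb R^n}\ \sup_{f\in A_1(\mathcal D)}\ \inf\|f_m\|,$$

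where the infimum is over all greedy expansions (1). Thus the coefficients, and the choices among tied maximizers, may depend on $f$, $\mathcal D$ and $m$ in any way. Let $\gamma_{\rm var}(m,n)$ be the same quantity with the infimum restricted to coefficients (2). Let $\gamma_b(m,n)$ be the supremum of $\|f_m\|$ over $\mathcal D\subset\mathbb R^n$, $f\in A_1(\mathcal D)$ and all realizations of PGA($b$). Then

$$\gamma_{\rm all}(m,n)\le\gamma_{\rm var}(m,n)\le\gamma_b(m,n).$$

All three quantities are nonincreasing in $m$. They are nondecreasing in $n$, because dictionary elements orthogonal to the original space are never selected.

In the plane $\gamma_{\rm all}(2,2)=0$, since the first step can be made to end on the line spanned by another dictionary element. From dimension three on, the answer is as follows.

**Theorem 1.2.** *For every $n\ge3$ the sequence $\gamma_{\rm all}(m,n)$ has exact order $m^{-1/2}$. More precisely,*

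$$\frac{(1.03)^n}{500}\le\liminf_{m\to\infty}m^{1/2}\gamma_{\rm all}(m,n)\le\sup_m m^{1/2}\gamma_{\rm all}(m,n)\le2^{n+1}.$$

In particular, no choice of coefficients gives the bound $Cm^{-1/2}$ with an absolute constant $C$. The upper estimate is provided by Algorithm 1, whose parameter starts very small and then increases.

> **Algorithm 1:** Pure Greedy Algorithm with increasing parameter
>
> **Input:** $f$, $\mathcal D$, $n=\dim H$
>
> $f_0:=f$; $B_0:=1$;
>
> **for** $m\ge1$ **do**
>
> - Greedy choice: take $g_m\in\mathcal D$ with $\langle f_{m-1},g_m\rangle=d(f_{m-1})$.
> - Coefficient: $c_m:=2^{-n-1}B_{m-1}\,d(f_{m-1})$.
> - Update: $f_m:=f_{m-1}-c_mg_m$ and $B_m:=B_{m-1}+c_m$.
>
> **end**

For large $m$, no other tuning of the parameter in (2) improves the worst-case error of this algorithm by more than an absolute factor.

**Theorem 1.3.** *Let $\dim H=n$ and $f\in A_1(\mathcal D)$. The coefficients of Algorithm 1 have the form (2), and every realization satisfies*

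$$\|f_m\|\le2^{n+1}m^{-1/2}.$$

*Conversely, for every $n\ge2$,*

$$\liminf_{m\to\infty}m^{1/2}\gamma_{\rm var}(m,n)\ge\frac{2^n}{96}.$$

For a fixed parameter we also find the exact base of the exponential. Put

$$Q(b):=\frac{4-b}{2-b}.$$

**Theorem 1.4.** *Let $b\in(0,1]$. If $\dim H=n$ and $f\in A_1(\mathcal D)$, then every realization of PGA($b$) satisfies*

$$\sum_{j}c_j\le Q(b)^n-1,\qquad \|f_m\|\le\frac{Q(b)^n}{\sqrt{b(2-b)m}}.$$

*Conversely, for every $\theta\in(1,Q(b))$ there are positive constants $c,C$, depending only on $b$ and $\theta$, such that*

$$\gamma_b(m,n)\ge c\,\theta^nm^{-1/2}\qquad\text{for } n\ge C,\ m\ge C^n.$$

Thus the best constant in front of $m^{-1/2}$ is $3^{n+o(n)}$ for the PGA, and of order $2^n$ for the best tuning. Observe that $Q(b)=\frac1{2r(b)}$. The exponent $\frac16$ of DeVore and Temlyakov is not the true rate of the PGA, but it determines exactly the cost of one extra dimension.

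The dictionaries in our lower estimates depend on $m$, as they must. For arbitrary real coefficients we locate the base of the exponential only between $1.03$ and $2$. We do not determine the exponent in Problem 1.1 for infinite-dimensional $H$.

Section 2 proves all the upper estimates. It uses the sequences $a_m,d_m,B_m$ of DeVore and Temlyakov (1996) and Temlyakov (2007a). The new step is a comparison with the balls inscribed in $A_1(\mathcal D)$. (For a different algorithm, the reduced basis method, a comparison with widths involving a factor $2^n$ is due to Binev et al. (2011).) Sections 3, 4 and 5 prove the lower estimates of Theorems 1.3, 1.2 and 1.4, in that order. The first two pass to a continuous limit of the kind known from forward stagewise regression (Efron et al. (2004)). The third builds the dictionary together with the residuals, an approach used by Livshitz and Temlyakov (2003).

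## 2. Rate of convergence in dimension $n$

Let $\dim H=n$ and $f\in A_1(\mathcal D)$. Consider an expansion (1), (2) with all $b_m>0$, and denote

$$a_m:=\|f_m\|^2,\qquad d_m:=d(f_m),\qquad B_m:=1+c_1+\dots+c_m.$$

Then

$$a_{m+1}=a_m-b_{m+1}(2-b_{m+1})d_m^2,\qquad B_{m+1}=B_m+b_{m+1}d_m. \tag{3}$$

Since $f_m\in B_mA_1(\mathcal D)$, we have $d_m\ge a_m/B_m$. Hence, as long as $a_{m+1}>0$,

$$\frac1{a_{m+1}}-\frac1{a_m}\ge\frac{a_m-a_{m+1}}{a_m^2}\ge\frac{b_{m+1}(2-b_{m+1})}{B_m^2}. \tag{4}$$

It therefore suffices to bound $B_m$.

For $1\le k\le n$, let $\beta_k$ be the largest radius of a $k$-dimensional ball centered at the origin and contained in $A_1(\mathcal D)$. These radii are the Bernstein widths of $A_1(\mathcal D)$, and $1=\beta_1\ge\dots\ge\beta_n>0$. Set $\beta_{n+1}:=0$.

**Lemma 2.1.** *Let $1\le k\le n$, $\alpha:=\beta_k$, $\beta:=\beta_{k+1}$ and $s>0$. If $x\in sA_1(\mathcal D)$ and $\|x\|\ge\beta s$, then*

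$$d(x)\ge\sqrt{\alpha^2-\beta^2}\,\sqrt{\|x\|^2-\beta^2s^2}-\beta^2s.$$

*Proof.* We may assume $\beta<\alpha$. Write $\beta=\alpha\sin\varphi$ with $0\le\varphi<\pi/2$, and put $w:=\sqrt{\|x\|^2-\beta^2s^2}$. Let $V$ be a $k$-dimensional subspace whose ball of radius $\alpha$ lies in $A_1(\mathcal D)$. Put $p:=\|P_Vx\|$ and $r:=\operatorname{dist}(x,V)$. Then $d(x)\ge\alpha p$.

We claim that

$$r':=r\cos\varphi-p\sin\varphi\le\beta s.$$

This is clear if $x\in V$. Otherwise, the convex hull of the ball in $V$ and the points $\pm x/s$ is a body in the $(k+1)$-dimensional space $V+\mathbb Rx$. It contains no centered ball of radius greater than $\beta$. Hence its support function is at most $\beta$ at some unit vector $e\in V+\mathbb Rx$. This means that $\|P_Ve\|\le\sin\varphi$ and $|\langle x,e\rangle|\le\beta s$. The components of $x$ and $e$ orthogonal to $V$ are parallel, so $|\langle x,e\rangle|\ge r\cos\varphi-p\sin\varphi$. The claim follows.

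If $r'<0$, then $p\ge\|x\|\cos\varphi\ge w\cos\varphi$. If $0\le r'\le\beta s$, put $p':=p\cos\varphi+r\sin\varphi$. Then $p'^2=\|x\|^2-r'^2\ge w^2$, and

$$p=p'\cos\varphi-r'\sin\varphi\ge w\cos\varphi-\beta s\sin\varphi.$$

In both cases multiplication by $\alpha$ gives the lemma. $\square$

Let $a(s)$ be the piecewise linear function with $a(B_m)=a_m$. It is strictly decreasing. By (3),

$$-a'(s)=(2-b_{m+1})d_m,\qquad B_m<s<B_{m+1}.$$

**Lemma 2.2.** *Let $1\le k\le n$, and let $S<S'$ belong to the domain of $a$. Suppose that $b_{m+1}\le\bar b\le1$ whenever $B_m<S'$, and that*

$$\Big(1-\frac{\bar b}2\Big)(S'-S)\ge S. \tag{5}$$

*If $a(S)\le\beta_k^2S^2$, then $a(S')\le\beta_{k+1}^2S'^2$.*

*Proof.* Put $\beta:=\beta_{k+1}$ and $\kappa:=\sqrt{\beta_k^2-\beta^2}$. If the conclusion fails, then

$$w(s):=\sqrt{a(s)-\beta^2s^2}$$

is positive and decreasing on $[1,S']$. For $B_m<s<\min(B_{m+1},S')$, Lemma 2.1 gives

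$$d_m\ge\kappa w(B_m)-\beta^2B_m\ge\kappa w(s)-\beta^2s.$$

Consequently

$$-2w(s)w'(s)=(2-b_{m+1})d_m+2\beta^2s\ge(2-\bar b)\kappa w(s).$$

Thus $-w'\ge(1-\bar b/2)\kappa$. Since $w(S)\le\kappa S$, inequality (5) gives $w(S')\le0$, a contradiction. $\square$

Suppose that $1=S_0<S_1<\dots<S_n$, and that each pair $S_{k-1},S_k$ admits a number $\bar b$ as in Lemma 2.2. Then

$$B_m\le S_n\quad\text{for all } m. \tag{6}$$

Indeed, suppose that $m$ is the first index with $B_m>S_n$. Starting from $a(1)\le1=\beta_1^2$, we apply the lemma $n$ times and obtain $a(S_n)\le0$. This is impossible, because $a(S_n)>a(B_m)\ge0$.

**Upper estimates in Theorem 1.4.** Take $S_k:=Q(b)^k$ and $\bar b:=b$. Then (5) is an equality, so $B_m\le Q(b)^n$. Summing (4) gives the bound for $\|f_m\|$. $\square$

**Upper estimates in Theorems 1.2 and 1.3.** Put $M:=2^{n+1}$, so that Algorithm 1 has $b_{m+1}=B_m/M$. Define $S_k$ by

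$$\frac1{S_k}+\frac1M=2^{-k}\Big(1+\frac1M\Big),\qquad 0\le k\le n.$$

Then $1=S_0<\dots<S_n<M$, so $b_{m+1}<1$ as long as $B_m\le S_n$. For the pair $S_{k-1},S_k$ take $\bar b:=S_k/M$. We have $S_k/S_{k-1}=2+\bar b$, and (5) becomes $(1-\bar b/2)(1+\bar b)\ge1$, which holds for $0\le\bar b\le1$.

Hence (6) gives $B_m<M$ for all $m$. The right side of (4) is at least $1/(MB_m)\ge M^{-2}$, and therefore $a_m\le M^2/m$. $\square$

## 3. Lower estimate for a variable parameter

We begin with a continuous model. Let $v_0,\dots,v_{N-1}$ be a basis of $\mathbb R^N$, not necessarily normalized, and put $h(y):=\max_j|\langle y,v_j\rangle|$. For $K\ge1$, a *$K$-flow* is a Lipschitz curve $Y:[0,T]\to\mathbb R^N$ such that, almost everywhere,

$$Y'=-\sum_ju_jv_j,\qquad u_j\langle Y,v_j\rangle\ge\frac{|u_j|\,h(Y)}K\quad\text{for every } j. \tag{7}$$

Thus a $K$-flow uses only vectors that are greedy up to the factor $K$.

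**Lemma 3.1.** *Let $N\ge1$, $K\ge1$ and $1<\theta<1+1/K$. Put $\Lambda:=\frac12(\theta-1)\theta^{N-2}$. There exist a basis $v_0,\dots,v_{N-1}$ and a number $\nu>0$ with the following property. For every $K$-flow with $Y(0)=v_0$ and $\|Y(T)\|\le\nu$, there is $t_*\in[0,T]$ such that*

$$\|Y(t_*)\|\le5\nu,\qquad\int_{t_*}^T|u_{N-1}|\,dt\ge\Lambda.$$

*Proof.* Let $R_0:=0$, $R_j:=\theta^{j-1}$ for $j\ge1$, and $r_j:=R_{j+1}-R_j$. Let $e_1,\dots,e_N$ be the standard basis and $e_0:=0$. For a small $\rho>0$ define

$$v_j:=\frac{\rho^{j+1}e_{j+1}-\rho^je_j}{r_j},\qquad\nu:=\frac{\rho^N}4.$$

Fix $q$ with $(\theta-1)K<q<1$. The symbols $O$ and $o$ refer to $\rho\to0$ and are uniform over all flows.

Write

$$Y=\sum_{j=1}^N\rho^j\mu_je_j,\qquad P_j:=\rho^{2j}\mu_j\ \ (j\ge1),\qquad P_0:=0,\qquad F_j:=\frac{u_j}{r_j},\qquad F_N:=0.$$

Then

$$\langle Y,v_j\rangle=\frac{P_{j+1}-P_j}{r_j},\qquad |P_j|\le R_jh(Y),\qquad \mu_j'=F_j-F_{j-1}\quad(1\le j\le N). \tag{8}$$

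With $\mu_0(t):=\int_0^tF_0$ we have $\sum_{j=0}^N\mu_j=1$. One may regard $\mu_j$ as a mass at site $j$, with potential $P_j$, and $F_j$ as the flux from site $j+1$ to site $j$. Initially all the mass is at site $1$. We show that almost all of it must travel to site $N$ before it can leave through site $0$.

Let $t_*$ be the first time at which $h(Y)\le\rho^{2N-1/2}$, or $t_*:=T$ if there is no such time. Before $t_*$, every nonzero flux goes from a higher potential to a strictly lower one. Therefore $\sum_{j\ge1}(-\mu_j)_+$ does not increase, and so it remains zero. It follows that $F_0\ge0$ and $0\le\mu_j\le1$ on $[0,t_*]$.

Divide $[0,t_*]$ as follows. Put $t_0:=0$. If $t_i<t_*$, let $h_i:=h(Y(t_i))$, and let $t_{i+1}$ be the first later time at which $h(Y)=qh_i$, or $t_*$ if that comes first. Since $h_0=O(\rho^2)$, there are $O(\log(1/\rho))$ intervals.

On the interval $[t_i,t_{i+1}]$ consider

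$$E_j:=\frac{qR_jh_i}K,\qquad\Phi:=\mu_0+\sum_{j=1}^N\rho^{-2j}(P_j-E_j)_+.$$

Put $\chi_0:=1$, and for $j\ge1$ let $\chi_j$ be the indicator of $P_j>E_j$. Almost everywhere,

$$\Phi'=\sum_{j=0}^{N-1}F_j(\chi_j-\chi_{j+1}).$$

If $F_j>0$, then (7) and $h(Y)>qh_i$ give $P_{j+1}-P_j>E_{j+1}-E_j$, so $\chi_j\le\chi_{j+1}$. If $F_j<0$, then $P_j>P_{j+1}$ and $E_j<E_{j+1}$, so $\chi_j\ge\chi_{j+1}$. Hence $\Phi$ does not increase.

To estimate $\Phi(t_i)$, choose $l\in\{1,\dots,N-1\}$ with $\rho^{2l+3/2}<h_i\le\rho^{2l-1/2}$. For small $\rho$ the following hold at time $t_i$.

- If $j>l$, then $P_j\le\rho^{2l+2}\le\sqrt\rho\,h_i\le E_j$.
- We have $P_l\le P_{l+1}+r_lh_i\le(\sqrt\rho+(\theta-1)R_l)h_i\le E_l$, by the choice of $q$.
- If $1\le j<l$, then $\mu_j\le\rho^{-2j}R_jh_i=O(\rho^{3/2})$.

Thus $\mu_0(t_{i+1})\le\Phi(t_i)\le\mu_0(t_i)+O(\rho^{3/2})$. Summing over the intervals, we get $\mu_0(t_*)=o(1)$.

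Therefore $\sum_{j\ge1}\mu_j(t_*)=1-o(1)$, and the Cauchy–Schwarz inequality gives $\|Y(t_*)\|\ge(1-o(1))\rho^N>\nu$. So $t_*<T$, and $h(Y(t_*))\le\rho^{2N-1/2}$. By (8), for $1\le j<N$ we have $\mu_j(t_*)=O(\rho^{3/2})$ and $\rho^j\mu_j(t_*)=O(\rho^{N+1/2})$. Hence

$$Y(t_*)=\rho^N(e_N+o(1)).$$

Fix $\rho$ so small that this implies $\|Y(t_*)\|\le5\nu$ and $\mu_N(t_*)\ge\frac34$. Since $\mu_N(T)\le\frac14$ and $\mu_N'=-u_{N-1}/r_{N-1}$, the integral in the lemma is at least $r_{N-1}/2\ge\Lambda$. $\square$

**Lower estimate in Theorem 1.3.** Apply Lemma 3.1 with $N=n-1$, $K=1$ and any $\theta\in(1,2)$. Let $H:=\mathbb Re\oplus\mathbb R^N$ with $\|e\|=1$. Given $m$, put

$$\varepsilon:=\frac{\Lambda}{6\nu\sqrt m},\qquad\mathcal D:=\Big\{\frac{\pm e+\varepsilon v}{\sqrt{1+\varepsilon^2\|v\|^2}}:\ v\in\{\pm v_0,\dots,\pm v_{N-1}\}\Big\},\qquad f:=\frac{\varepsilon v_0}{\sqrt{1+\varepsilon^2\|v_0\|^2}}.$$

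The element $f$ is the midpoint of two elements of $\mathcal D$. We claim that for large $m$ every expansion (1), (2) has $\|f_m\|>\varepsilon\nu$. Suppose that this fails for infinitely many $m$. Implied constants below do not depend on $m$.

Write $f_i=w_ie+y_i$. Then $\|y_i\|\le\|f\|=O(\varepsilon)$. If $w_i\ne0$, the sign of $e$ in $g_{i+1}$ is that of $w_i$. Also $0\le c_{i+1}\le|w_i|+\varepsilon h(y_i)$. Therefore

$$|w_{i+1}|\le\max\{|w_i|,\varepsilon h(y_i)\},$$

and all $w_i$ and $c_i$ are $O(\varepsilon^2)$. It follows that the vector $v$ appearing in $g_{i+1}$ satisfies

$$\varepsilon\langle y_i,v\rangle\ge\varepsilon h(y_i)-O(\varepsilon^4).$$

With this $v$, set $s_0:=0$ and $s_{i+1}:=s_i+c_{i+1}(1+\varepsilon^2\|v\|^2)^{-1/2}$. By (3), $c_{i+1}^2\le a_i-a_{i+1}$. Hence

$$s_m-s_i\le\sqrt m\,\|f_i\|,\qquad0\le i\le m. \tag{9}$$

In particular $s_m=O(1)$. Let $Y_\varepsilon$ be the piecewise linear curve with $Y_\varepsilon(s_i)=y_i/\varepsilon$. Then $Y_\varepsilon'=-\sum_ju_j^\varepsilon v_j$, where

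$$\sum_j|u_j^\varepsilon|=1,\qquad\sum_ju_j^\varepsilon\langle Y_\varepsilon,v_j\rangle\ge h(Y_\varepsilon)-O(\varepsilon^2).$$

Extend $Y_\varepsilon$ as a constant beyond $s_m$. Along a subsequence, $s_m\to T$, $Y_\varepsilon\to Y$ uniformly, and $u_j^\varepsilon\to u_j$ weak-star in $L_\infty$. The limit satisfies $\sum|u_j|\le1$ and $\sum u_j\langle Y,v_j\rangle\ge h(Y)$ almost everywhere on $[0,T]$. So $Y$ is a $1$-flow with $Y(0)=v_0$ and $\|Y(T)\|\le\nu$.

Lemma 3.1 gives $T-t_*\ge\Lambda$. On the other hand, apply (9) to the first $i$ with $s_i\ge t_*$ and pass to the limit. This gives

$$T-t_*\le\frac{\Lambda}{6\nu}\|Y(t_*)\|\le\frac56\Lambda,$$

a contradiction. Hence $\liminf_m m^{1/2}\gamma_{\rm var}(m,n)\ge\Lambda/6$. As $\theta\to2$, this bound tends to $2^n/96$. $\square$

## 4. Lower estimate for arbitrary coefficients

With unrestricted coefficients, the pair $\pm e+\varepsilon v$ allows a displacement of any size along $v$ in very few steps. We replace this pair by a curve for which large coefficients bring no gain.

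For $w=(r\cos\varphi,r\sin\varphi)\in\mathbb R^2$, $r\ge0$, let $\psi(w):=r\cos3\varphi$. This function is odd, homogeneous, and Lipschitz with constant $3$. For $0<\sigma\le\frac1{10}$ consider the cone

$$\Gamma_\sigma:=\{(w,\sigma\psi(w)):w\in\mathbb R^2\}\subset\mathbb R^3,$$

and let $\mathcal D_\sigma$ be the set of its unit vectors. Put $d^\sigma(x):=\max_{g\in\mathcal D_\sigma}\langle x,g\rangle$. Let $\delta(x)$ be the signed distance from $x$ to $\Gamma_\sigma$, positive above the cone. Since $\Gamma_\sigma$ is a union of lines through the origin,

$$\delta(x)^2=\|x\|^2-d^\sigma(x)^2.$$

**Lemma 4.1.** *Let $x=(w,\zeta)\in\mathbb R^2\times\mathbb R$.*

*(i) We have $\sigma|\zeta|\le\sqrt{1+\sigma^2}\,d^\sigma(x)$ and $|w|\le3d^\sigma(x)$.*

*(ii) The function $E(x):=\zeta-\delta(x)$ satisfies $|E(x)|\le\sigma|w|+5\sigma^2|\delta(x)|$. For fixed $w$ it is Lipschitz in $\zeta$ with constant $5\sigma^2$.*

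*(iii) Let $g\in\mathcal D_\sigma$ be a maximizer for $x$, and let $x':=x-cg$ with any real $c$. Then $\delta(x')=(1-\lambda\sigma^2)\delta(x)$ for some $\lambda\in[0,18]$. Moreover, either*

$$d^\sigma(x')\le9\sigma|\delta(x)|, \tag{10}$$

*or else $\delta(x')=\delta(x)$ and the only maximizer for $x'$ is $g$ or $-g$.*

*Proof.* (i) The three elements of $\mathcal D_\sigma$ with $\varphi=0,\frac{2\pi}3,\frac{4\pi}3$ have average $(0,\sigma)/\sqrt{1+\sigma^2}$. This gives the first inequality. The element lying over the direction of $w$ gives $|w|-\sigma|\zeta|\le\sqrt{1+\sigma^2}\,d^\sigma(x)$, and the second inequality follows.

For the other two parts, let $V(x):=\zeta-\sigma\psi(w)$. Since $\Gamma_\sigma$ is a graph with Lipschitz constant $3\sigma$, the functions $V$ and $\delta$ have the same sign, and

$$|\delta|\le|V|\le\sqrt{1+9\sigma^2}\,|\delta|. \tag{11}$$

(iii) Let $g$ lie over the unit vector $u=(\cos\varphi,\sin\varphi)$. The vector $z:=x-\langle x,g\rangle g$ is orthogonal to $g$ and to the tangent of the curve $\mathcal D_\sigma$ at $g$. Hence, for some real $\kappa$,

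$$z=\kappa(-\sigma\nabla\psi(u),1),\qquad\|z\|=|\delta(x)|.$$

Write $x'=z+tg$. Since $V(tg)=0$, we have $|V(x')-\kappa|\le9\sigma^2|\kappa|$ for every $t$. Thus $\delta$ has the sign of $\kappa$ on the whole line $z+\mathbb Rg$. By (11),

$$\|z\|\ge|\delta(x')|\ge\frac{1-9\sigma^2}{1+9\sigma^2}\|z\|\ge(1-18\sigma^2)\|z\|.$$

This proves the first assertion.

Now let $g'\in\mathcal D_\sigma$. After a change of sign, it lies over a unit vector $u'$ with angle $\varphi+s$, where $|s|\le\pi/2$. The function $F(s):=\psi(u')-\nabla\psi(u)\cdot u'$ satisfies $F(0)=F'(0)=0$ and $F''+F=-8\cos3(\varphi+s)$. Hence $|F(s)|\le8(1-\cos s)$. Comparing the horizontal components of $g$ and $g'$, we also get

$$1-|\langle g,g'\rangle|=\tfrac12\min_\pm\|g\pm g'\|^2\ge\frac{1-\cos s}{1+\sigma^2}.$$

Since $|\langle z,g'\rangle|\le\sigma|\kappa F(s)|$, it follows that

$$|\langle x',g'\rangle|\le|t|\,|\langle g,g'\rangle|+9\sigma|\delta(x)|\,\big(1-|\langle g,g'\rangle|\big).$$

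If $|t|\le9\sigma|\delta(x)|$, this gives (10). Otherwise the only maximizer is $(\operatorname{sign}t)g$, and $|\delta(x')|=\|z\|$.

(ii) The bound on $E$ follows from (11). The function $\delta$ is Lipschitz, and at almost every point its gradient is the unit normal $z/\delta(x)$ found above. Its last coordinate lies in $[(1+9\sigma^2)^{-1/2},1]$. So $0\le\partial E/\partial\zeta\le5\sigma^2$ almost everywhere, which proves the Lipschitz bound. $\square$

**Lower estimate in Theorem 1.2.** Apply Lemma 3.1 with $N=\lfloor n/3\rfloor$, $K=10$ and any $\theta\in(1,1.1)$. Let

$$H:=\mathbb R^N\oplus W_0\oplus\dots\oplus W_{N-1},\qquad\dim W_j=2.$$

For large $m$ put $\varepsilon:=\Lambda/(16\nu\sqrt m)$, $\sigma_j:=\varepsilon\|v_j\|$ and $\hat v_j:=v_j/\|v_j\|$. Let $\mathcal D^j$ be a copy of $\mathcal D_{\sigma_j}$ in $W_j\oplus\mathbb R\hat v_j$, with $\hat v_j$ as the vertical direction. Write $d^j,\delta^j,E^j$ for the functions of Lemma 4.1, applied to the projection onto this subspace. Define

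$$\mathcal D:=\bigcup_j\mathcal D^j,\qquad f:=\frac{\varepsilon v_0}{\sqrt{1+\sigma_0^2}}.$$

The proof of Lemma 4.1(i) shows that $f\in A_1(\mathcal D)$.

We claim that for large $m$ every greedy expansion has $\|f_m\|>\varepsilon\nu$. Suppose that this fails for infinitely many $m$. Consecutive steps along the same line can be merged into one. So there is an expansion with $1\le M\le m$ steps, in which $g_{i+1}\ne\pm g_i$ and $\|f_M\|\le\varepsilon\nu$.

Let $y_i$ be the component of $f_i$ in $\mathbb R^N$, and let $d_i:=d(f_i)$. By step $i$ we mean the passage from $f_i$ to $f_{i+1}$. It has *type* $j$ if $g_{i+1}\in\mathcal D^j$. Implied constants do not depend on $m$.

*Size of the steps.* The quantity $\|f_i\|^2-d_i^2$ does not increase, because

$$\|f_{i+1}\|^2-d_{i+1}^2\le\|f_{i+1}\|^2-\langle f_{i+1},g_{i+1}\rangle^2=\|f_i\|^2-d_i^2. \tag{12}$$

Let step $i\le M-2$ have type $j$. Then $|\delta^j(f_i)|\le\|f\|=O(\varepsilon)$ by (12), and

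$$y_{i+1}-y_i=\big(\delta^j(f_{i+1})-\delta^j(f_i)+E^j(f_{i+1})-E^j(f_i)\big)\hat v_j. \tag{13}$$

Lemma 4.1 gives $\|y_{i+1}-y_i\|=O(\varepsilon^3+\varepsilon d_i+\varepsilon d_{i+1})$.

If the next step also has type $j$, then (10) holds, so $d_{i+1}=O(\varepsilon^2)$. If it has type $k\ne j$, then the component in $W_k$ has not changed, and

$$d_{i+1}=d^k(f_{i+1})\le d_i+\sigma_k\|y_{i+1}-y_i\|.$$

In either case

$$d_{i+1}\le\max\{C\varepsilon^2,\ (1+C\varepsilon^2)d_i+C\varepsilon^4\}.$$

We have $d_0=O(\varepsilon^2)$ and $M=O(\varepsilon^{-2})$. Hence, for $i\le M-1$ and all $j$,

$$d_i=O(\varepsilon^2),\qquad\|f_i\|=O(\varepsilon),\qquad E^j(f_i)=O(\varepsilon^3).$$

Also $\|y_{i+1}-y_i\|=O(\varepsilon^3)$ for $i\le M-2$.

*The limit curve.* Let $Y_\varepsilon$ be the piecewise linear curve with $Y_\varepsilon(i\varepsilon^2)=y_i/\varepsilon$ for $0\le i\le M-1$, extended as a constant afterwards. These curves are uniformly Lipschitz.

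If step $i\le M-2$ has type $j$, let $\lambda_j^\varepsilon$ on $[i\varepsilon^2,(i+1)\varepsilon^2)$ be the number $\lambda$ of Lemma 4.1(iii), taken to be zero when $\delta^j$ does not change. Put $\lambda_j^\varepsilon:=0$ at all other times.

By Lemma 4.1(ii), a step of type other than $j$ changes $E^j$ by $O(\varepsilon^5)$. The total change of $E^j$ up to any index $i\le M-1$ is $O(\varepsilon^3)$. Therefore the changes of $E^j$ at the steps of type $j$ up to that index also sum to $O(\varepsilon^3)$. Summing (13), we obtain

$$Y_\varepsilon(t)=v_0-\int_0^t\sum_j\lambda_j^\varepsilon\langle Y_\varepsilon,v_j\rangle v_j\,ds+O(\varepsilon^2).$$

Along a subsequence, $(M-1)\varepsilon^2\to T\le(\Lambda/(16\nu))^2$, $Y_\varepsilon\to Y$ uniformly, and $\lambda_j^\varepsilon\to\lambda_j$ weak-star. Thus

$$Y(0)=v_0,\qquad Y'=-\sum_ju_jv_j,\qquad u_j=\lambda_j\langle Y,v_j\rangle,\qquad0\le\lambda_j\le18.$$

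Since $\|f_M\|^2\ge\|f_{M-1}\|^2-d_{M-1}^2$, we also have $\|Y(T)\|\le\nu$.

*The limit is a $10$-flow.* Suppose that $|\langle Y(t_0),v_j\rangle|<h(Y(t_0))/10$, and let $I$ be a short interval around $t_0$. Assume that step $i$ has type $j$ and changes $\delta^j$, and that $i'$ is the next step of type $j$. Assume also that $i\varepsilon^2,i'\varepsilon^2\in I$. The component in $W_j$ is the same in $f_{i+1}$ and $f_{i'}$. So (10) gives

$$d_{i'}=d^j(f_{i'})\le9\sigma_j|\delta^j(f_i)|+\sigma_j\|y_{i'}-y_{i+1}\|\le\varepsilon^2\big(9|\langle Y(t_0),v_j\rangle|+O(|I|)+o(1)\big).$$

On the other hand, Lemma 4.1(i), applied to every $\mathcal D^k$, gives

$$d_{i'}\ge\varepsilon^2\big(h(Y(t_0))-O(|I|)-o(1)\big).$$

These bounds are incompatible when $I$ is short and $\varepsilon$ is small. Hence at most one step of type $j$ in $I$ changes $\delta^j$, and $\lambda_j=0$ almost everywhere on $I$. This proves (7) with $K=10$.

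*Conclusion.* We have

$$-\tfrac12(\|Y\|^2)'=\sum_j\lambda_j\langle Y,v_j\rangle^2\ge\frac{u_{N-1}^2}{18}.$$

By Lemma 3.1 and the Cauchy–Schwarz inequality,

$$\Lambda\le\int_{t_*}^T|u_{N-1}|\,dt\le3\sqrt T\,\|Y(t_*)\|\le\frac{15}{16}\Lambda,$$

a contradiction. Hence $\liminf_m m^{1/2}\gamma_{\rm all}(m,n)\ge\Lambda/16$. As $\theta\to1.1$, this bound tends to $(1.1)^{N-2}/320$, which exceeds $(1.03)^n/500$ because $N\ge(n-2)/3$. Since $\gamma_{\rm all}(m,n)$ is nonincreasing in $m$, a lower bound $c(n)m^{-1/2}$ holds for all $m\ge1$. $\square$

## 5. Lower estimate for PGA($b$)

Put $\tau:=1-b/2$, so that $Q(b)=1+1/\tau$. It is enough to treat $2<\theta<Q(b)$, for which

$$\tau<\lambda:=(\theta-1)\tau<1.$$

The construction rests on the following observation. When PGA($b$) alternates between two elements close to $\pm u+\varepsilon v$, the vector $\varepsilon v$ contributes only about the fraction $\tau$ of the selected inner product. The algorithm can therefore be kept moving along $v$ although other directions are almost $1/\tau$ times better.

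We fix a small $\eta>0$, depending on $b$ and $\theta$. The notation $A\approx B$ means $A=B(1+O(\eta))$, with an implied constant that depends only on $b$. A second parameter $\varepsilon$ will be small in terms of $b,\theta,\eta$.

### 5.1. A polygonal path

Let $L:=\lceil1/\eta\rceil$ and $\pi_j:=\theta^{-j}(1-j/L)_+$. Choose vectors $X_0,X_1,\dots$ in $\ell_2$ with

$$\langle X_k,X_l\rangle=\eta^{2\max(k,l)}\pi_{|k-l|}.$$

They exist, because the normalized matrix $(\eta^{|k-l|}\pi_{|k-l|})$ is diagonally dominant.

Stage $k$ of the path consists of two edges: from $X_k$ to $\eta X_k+X_{k+1}$, and from there to $X_{k+1}$. To these edges we attach, respectively, the vectors

$$\frac{(1-\eta)X_k-X_{k+1}}{(\theta-1)\theta^k}\qquad\text{and}\qquad\frac{X_k}{(\theta-1)\theta^k}. \tag{14}$$

For a point $y=\alpha X_k+\beta X_{k+1}$ of stage $k$ put

$$U(y):=\eta^{2k}\theta^{-k}\big(\alpha+\beta\eta^2/\theta\big).$$

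This function is positive and continuous along the path. Cut each edge into $J\ge2$ equal pieces, with $J$ independent of $k$, so that $U$ varies on each piece by a factor of at most $1+\eta$.

Number the pieces $[Y_i,Y_{i+1}]$, $i\ge0$, and let $v_i$ be the vector attached to the edge that contains piece $i$. Then $Y_i-Y_{i+1}$ is a positive multiple of $v_i$. Put $P:=2J(L+1)+1$.

**Lemma 5.1.** *For $y\in[Y_i,Y_{i+1}]$ the following hold.*

*(a) $\langle y,v_i\rangle\approx U(y)/(\theta-1)$, and $\langle y,v_{i-1}\rangle\ge0$ if $i\ge1$.*

*(b) $|\langle y,v_l\rangle|\le(1+O(\eta))U(y)$ for all $l$, and $|\langle y,X_0\rangle|\le U(y)$.*

*(c) $\langle y,v_l\rangle=0$ if $|l-i|\ge P-1$.*

*Proof.* Let $y=\alpha X_k+\beta X_{k+1}$, and put

$$\omega:=\frac{\beta\eta^2/\theta}{\alpha+\beta\eta^2/\theta}\in[0,1],\qquad\xi_l:=\frac{\langle y,X_l\rangle}{\theta^lU(y)}.$$

Direct calculation gives

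$$\xi_{k-j}=(1-\omega)\Big(1-\frac jL\Big)_++\omega\Big(1-\frac{j+1}L\Big)_+\qquad(0\le j\le k),$$

$$\xi_{k+1}=\omega+O(\eta^2),\qquad0\le\xi_l\le\eta^2\quad(l\ge k+2).$$

The inner products of $y$ with the two vectors (14) of stage $l$, divided by $U(y)$, are

$$\frac{(1-\eta)\xi_l-\theta\xi_{l+1}}{\theta-1}\qquad\text{and}\qquad\frac{\xi_l}{\theta-1}.$$

Up to $O(\eta)$, the first of these equals $-\xi_{l+1}$ for $l<k$, equals $(1-\theta\omega)/(\theta-1)$ for $l=k$, and equals $\xi_l/(\theta-1)$ for $l>k$. Since $\theta>2$, this proves (b).

For (a), note that $\xi_k\approx1$ and that all $\xi_l$ are nonnegative. Moreover, $\omega\le2\eta$ on the first edge and on the first piece of the second edge.

In (c) the two stages differ by at least $L+1$, and $\pi_j=0$ for $j\ge L$. $\square$

### 5.2. The residuals

Let $W$ be a space of dimension $3P+1$, orthogonal to all the $X_k$. Denote an orthonormal basis of $W$ by $u_*$ and $u_i,u_i',u_i''$, where $i$ is taken modulo $P$.

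Call a passage from $x$ to $x-\Delta$, $\Delta\ne0$, a *$b$-step* if $b\langle x,\Delta\rangle=\|\Delta\|^2$. Equivalently, $\Delta=b\langle x,g\rangle g$ with $g=\Delta/\|\Delta\|$. Put

$$\ell_i:=\frac{b\,\varepsilon^2U(Y_i)}\lambda.$$

For each $i$ we construct a chain of $b$-steps from $\varepsilon Y_i+w_i$ to $\varepsilon Y_{i+1}+w_{i+1}$, where

$$w_i\in\operatorname{span}(u_i,u_i'),\qquad\|w_i\|^2=\ell_i^2/2.$$

The construction for piece $i$ determines $w_i$. Its equations involve $w_{i+1}$ only through its prescribed norm, so the pieces can be treated independently.

Fix $i$ and write $\ell:=\ell_i$, $e:=v_i/\|v_i\|$ and $\sigma:=\varepsilon\|v_i\|$. Let $y(z)$ be the point of the line through $\varepsilon Y_i$ and $\varepsilon Y_{i+1}$ with $\langle y(z),e\rangle=z$. These two points correspond to values $z_0>\bar z>0$. By Lemma 5.1(a),

$$\sigma z_0\approx\sigma\bar z\approx\tau\ell/b.$$

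The norms $\|v_i\|$ are bounded, and the ratio $\bar z/z_0$ depends only on $i$ modulo $2J$. All smallness conditions on $\varepsilon$ below are therefore uniform in $i$.

*Alternating steps.* Let $M$ be an even integer nearest to $\tau\ln(z_0/\bar z)/(b\sigma^2)$. For $s\in[1-\eta,1+\eta]$, to be chosen later, put

$$q:=1-\frac{sb\sigma^2}\tau,\qquad\mu:=\Big(\frac{(1-q)(b-1+q)}{(1+q)(1+q-b)}\Big)^{1/2},\qquad R:=\Big(\frac{\ell^2}2-\mu^2z_0^2\Big)^{1/2}.$$

Then $\mu\approx b\sigma/(2\tau)$, so $\mu z_0\approx R\approx\ell/2$. Define

$$z_j:=q^jz_0,\qquad x^j:=y(z_j)+(-1)^j\mu z_ju_i+Ru_i'.$$

In particular $w_i=\mu z_0u_i+Ru_i'$. The differences are

$$\Delta_j:=x^j-x^{j+1}=z_j\big((1-q)e+(-1)^j(1+q)\mu u_i\big).$$

The definition of $\mu$ says exactly that these are $b$-steps. For $j\le M$ we have $z_j\approx z_0$, $\|\Delta_j\|\approx\ell$ and $(1-q)z_j\approx\sigma\ell$. The chain begins with $x^0,\dots,x^M$.

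*Two closing steps.* From $x^M$ we pass to $x^*:=y(z_M-t')+R^*u_i''$, where

$$\ell^*:=\big(1+(1-q)^2\big)\|\Delta_M\|,\qquad t':=\frac{(\ell^*)^2/b-\mu^2z_M^2-R^2}{z_M},$$

$$R^*:=\big((\ell^*)^2-\mu^2z_M^2-R^2-t'^2\big)^{1/2}.$$

This is a $b$-step of length $\ell^*\approx\ell$, with $t'\approx\sigma\ell$ and $R^*\approx\ell/\sqrt2$.

From $x^*$ we pass to $y(z_M-t'-t'')+w_{i+1}$. This is a $b$-step if

$$b\big((z_M-t')t''+(R^*)^2\big)=t''^2+(R^*)^2+\ell_{i+1}^2/2.$$

We take the smaller root. Since $\ell_{i+1}\approx\ell$ and $\ell/z_M=O(\sigma)$, it exists and satisfies $t''\approx\sigma\ell$. The length of this step is $\approx\ell$.

The final coordinate depends continuously on $s$, and

$$z_M-t'-t''=z_0(\bar z/z_0)^s(1+o(1))\qquad(\varepsilon\to0).$$

For small $\varepsilon$ it exceeds $\bar z$ at $s=1-\eta$ and is less than $\bar z$ at $s=1+\eta$. Choose $s$ so that it equals $\bar z$. The chain then ends at $\varepsilon Y_{i+1}+w_{i+1}$, and the $\ell_2$-components of all its points lie on $[\varepsilon Y_i,\varepsilon Y_{i+1}]$.

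### 5.3. The dictionary

The steps of piece $i$ have only four directions. Up to a factor $1+O(\eta)$ in each coefficient, the corresponding unit vectors are

$$g_i^\pm:\ \pm u_i+\varepsilon v_i,\qquad g_i':\ \frac{u_i+u_i'}2-\frac{u_i''}{\sqrt2}+\varepsilon v_i,\qquad g_i'':\ \frac{u_i''}{\sqrt2}-\frac{u_{i+1}+u_{i+1}'}2+\varepsilon v_i.$$

Let $\mathcal D$ consist of these unit vectors for all $i$, the four additional elements

$$u_0,\qquad u_0',\qquad\frac{\pm u_*+\varepsilon X_0}{\sqrt{1+\varepsilon^2}},$$

and the negatives of all of them.

**Lemma 5.2.** *At each point of the constructed sequence, the direction of the next step is the unique greedy choice in $\mathcal D$.*

*Proof.* Consider the points of piece $i$, and measure inner products in the unit $\ell_i/b$. By Lemma 5.1(a), the following values hold up to $O(\eta)$.

| | $g_i^+$ | $g_i^-$ | $g_i'$ | $g_i''$ |
|---|---|---|---|---|
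| $x^j$, $j$ even | $1$ | $1-b$ | $1$ | $\tau$ |
| $x^j$, $j$ odd | $1-b$ | $1$ | $\tau$ | $\tau$ |
| $x^*$ | $\tau$ | $\tau$ | $1-b$ | $1$ |

Apart from these four elements and their negatives, every element gives a value of modulus at most $\max(\lambda,1/\sqrt2)+O(\eta)$. There are three cases.

- If its $W$-component is orthogonal to $u_i,u_i',u_i''$, then Lemma 5.1(b) gives the bound $\lambda+O(\eta)$.
- For $g_{i-1}''$, the $\ell_2$-component contributes a number in $[0,\lambda+O(\eta)]$. The $W$-component contributes $0$ or $-b/2$, up to $O(\eta)$.
- For all remaining elements, the $\ell_2$-component is absent or contributes nothing, by Lemma 5.1(c). The $W$-component of the current point has norm $\approx\ell_i/\sqrt2$, which gives the bound $b/\sqrt2+O(\eta)$.

For small $\eta$ it remains to compare $g_i^+$ with $g_i'$ at $x^j$ for even $j$. Put $G:=\|\Delta_M\|/b\approx\ell/b$ and $A:=R^2/\ell^*\approx\ell/4$. The exact values are

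$$\langle x^j,g_i^+\rangle=q^{j-M}G,\qquad\langle x^j,g_i'\rangle=q^{j-M}\Big(\frac{\ell^*}b-A\Big)+A.$$

Therefore

$$\langle x^j,g_i'-g_i^+\rangle=q^{j-M}\big((1-q)^2G-(1-q^{M-j})A\big).$$

This is positive for $j=M$. It is negative for $j<M$, because $(1-q)G<A$ for small $\varepsilon$. $\square$

**Lower estimate in Theorem 1.4.** Put $f:=\frac12(\varepsilon X_0+w_0)$. Since $\|w_0\|=O(\varepsilon^2)$, the four additional elements show that $f\in A_1(\mathcal D)$. By Lemma 5.2, the residuals of PGA($b$) are the constructed points multiplied by $\frac12$.

Fix $k\ge1$, and let $i=2Jk$ be the first piece of stage $k$. Then

$$Y_i-Y_{i+1}=\frac{(\theta-1)\theta^k}J\,v_i,\qquad\ell_i=\frac{b\,\varepsilon^2\eta^{2k}}{\lambda\theta^k}.$$

Each step of the chain moves the $\ell_2$-component by $\approx\ell_i\varepsilon v_i$. So this piece takes at least $c_0^2\theta^{2k}\eta^{-2k}\varepsilon^{-2}$ steps, with $c_0=c_0(b,\theta)>0$. At a point $y$ of this piece,

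$$\|y\|\ge\frac{\langle y,X_k\rangle}{\|X_k\|}\approx\eta^k.$$

Given $m$, take $\varepsilon:=c_0\theta^k\eta^{-k}m^{-1/2}$. This is small enough if $m\ge C^k$ with a suitable $C=C(b,\theta)$. The first $m$ steps do not go beyond piece $i$, and the norms of the residuals decrease. Hence

$$\|f_m\|\ge\frac{\varepsilon\eta^k}4=\frac{c_0}4\,\theta^km^{-1/2}. \tag{15}$$

Now discard the dictionary elements of all later pieces. This does not affect the first $m$ steps. The remaining dictionary has $O(k)$ elements and lies in $\operatorname{span}(X_0,\dots,X_{k+1})\oplus W$, a space of dimension $k+3P+3$. Taking $k=n-3P-3$ completes the proof. $\square$

By (4), $\|f_m\|\le B_m(bm)^{-1/2}$. So (15) also shows that the base $Q(b)$ in the bound for $\sum_jc_j$ cannot be lowered.

### 5.4. Comparison with a random choice

The last example has few dictionary elements. This lets us compare the greedy choice with a choice that ignores the residual.

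**Corollary 5.3.** *There are absolute constants $C,\delta>0$ such that, for every large $m$, some dictionary with at most $C\log m$ elements and some $f\in A_1(\mathcal D)$ have the following properties. The PGA gives $\|f_m\|\ge m^{-1/2+\delta}$. If instead each $g_j$ is drawn independently and uniformly from $\mathcal D$, with $c_j=\langle f_{j-1},g_j\rangle$, then $\mathbb E\|f_m\|^2\le Cm^{-1}\log m$.*

*Proof.* The first assertion is (15) with $b=1$, $\theta=\frac52$ and the largest admissible $k$, which is of order $\log m$.

The second follows from a standard argument for random coordinate descent; compare Nesterov (2012). Let $\mathcal D=\{\pm\phi_1,\dots,\pm\phi_S\}$. Write $f_j=\sum_l\xi_l\phi_l$, starting from a representation with $\sum|\xi_l|\le1$. A step along $\phi_l$ replaces $\xi_l$ by $\xi_l-\langle f_j,\phi_l\rangle$. It changes the quantity $\sum_l\xi_l^2+\|f_j\|^2$ by $-2\xi_l\langle f_j,\phi_l\rangle$, and the average of this change over $l$ is $-2\|f_j\|^2/S$.

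The quantity is nonnegative and initially at most $2$. Hence $\sum_j\mathbb E\|f_j\|^2\le S$. Since $\|f_j\|$ does not increase, $\mathbb E\|f_m\|^2\le S/m$. $\square$
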